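# On the Convergence of Capped Matrix Stochastic Gradient for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capped Matrix Stochastic Gradient (capped MSG), proposed by Arora, Cotter and Srebro in 2013, is projected stochastic gradient for the convex relaxation of $k$-PCA with a hard cap $K>k$ on the rank. The spare dimensions are meant to keep it from getting stuck, but its convergence has remained open. We show that it does get stuck. For every cap, the iterates can stay orthogonal to the principal subspace for a time exponential in the dimension. For the recommended cap $K=k+1$ they can stay there forever, while converging to a matrix of rank $k$. We then show that degenerate noise is the only obstacle. Under a variance condition, which a one-line change enforces for any data, capped MSG converges from every starting point. Given an eigen-gap, it recovers the $O(\sqrt{k/T})$ rate of the uncapped method after a polynomial burn-in. The proof builds on Garber's eigen-gap analysis of low-rank projections, and removes the need for a warm start by creating such a gap at every iterate.

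## 1 Introduction

We study PCA as a stochastic optimization problem. Let $x_1,x_2,\dots$ be i.i.d. vectors in the unit ball of $\mathbb R^n$. Put $A_t=x_tx_t^\top$, and let $\Sigma=\mathbb E A_t$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$. Writing $A\bullet B=\mathrm{Tr}(AB^\top)$, the standard convex relaxation of $k$-PCA is
$$\max_{X\in\mathcal F} f(X):=\Sigma\bullet X,\qquad \mathcal F=\{X:\ 0\preceq X\preceq I,\ \mathrm{Tr}X=k\}.\tag{1}$$
The optimal value $f^*$ is attained at the projector $X^*$ onto $k$ leading eigenvectors of $\Sigma$. We write $\delta=\mu_k-\mu_{k+1}$.

Projected stochastic gradient for (1) is called MSG. With step-size $\sqrt{k/T}$ it has expected error $O(\sqrt{k/T})$ after $T$ steps, from any starting point and in any dimension [3]. Its iterates may have high rank, so Arora, Cotter and Srebro [3] proposed projecting onto the nonconvex set
$$\mathcal F_K=\{X\in\mathcal F:\ \mathrm{rank}(X)\le K\},\qquad k<K<n.$$
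This takes $O(nK)$ memory and $O(nK^2)$ time per step. They recommended $K=k+1$, arguing that the spare dimension lets the method search for better directions. They also suggested treating a limit of rank less than $K$ as a certificate of optimality. No convergence theorem was given.

We first recall the two projections. Let $\mathrm{clip}(y)=\min\{1,\max\{0,y\}\}$.

**Lemma 1 (see [3]).** *Let $Y=\sum_i y_iu_iu_i^\top$ with $y_1\ge\dots\ge y_n$. Euclidean projections of $Y$ onto $\mathcal F$ and $\mathcal F_K$ are given by*
$$\Pi[Y]=\sum_{i\le n}\mathrm{clip}(y_i-\theta)u_iu_i^\top,\qquad \Pi_K[Y]=\sum_{i\le K}\mathrm{clip}(y_i-\theta)u_iu_i^\top,$$
*where in each case $\theta$ is any threshold that makes the trace equal to $k$.*

Ties between eigenvalues may be broken by any measurable rule.

> **Algorithm 1 (Capped MSG).**
> Input: $X_1\in\mathcal F_K$ and step-sizes $\eta_t>0$.
> For $t=1,2,\dots$, set $X_{t+1}\leftarrow\Pi_K[X_t+\eta_tx_tx_t^\top]$.

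Our first result shows that both the search and the certificate can fail. Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.** *For all $K>k\ge1$ and $n\ge K^C$ there is a distribution with $f^*=k/(40K^3)$ and $\delta\ge1/(50K^3)$, such that every $X\in\mathcal F$ with $XX^*=0$ has $f(X)\le f^*/100$, and the following hold.*

1. *Let $X_1X^*=0$ and $1/K\ge\eta_1\ge\eta_2\ge\cdots$. With probability at least $0.9-T\exp(-n/K^C)$, we have $X_tX^*=0$ for all $t\le T$. The projector onto the span of $k$ independent samples is such an $X_1$ with probability at least $0.9$.*
2. *Let $K=k+1$ and $\eta_t=a/\sqrt t$ with $0<a\le K^{-C}$. There is a rank-$k$ projector $X_1$ such that, with probability at least $0.8$, we have $X_tX^*=0$ for all $t$ and $X_t\to X_1$.*

This distribution is supported on two orthogonal subspaces. The next assumption excludes such degeneracy.

**Assumption 1.** There is $\nu>0$ such that $\mathrm{Var}(x_t^\top Bx_t)\ge\nu\|B\|_F^2$ for every symmetric $B$ with $\mathrm{Tr}B=0$.

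By compactness, it holds whenever $x_t$ has a density on the ball or on the sphere. Our main result is that it suffices for global convergence.

**Theorem 2.** *Suppose Assumption 1 holds and let $\epsilon,p\in(0,1/2)$. Run Algorithm 1 from any $X_1\in\mathcal F_K$, with $\eta_t=\eta:=\sqrt{k/T}$ for $t\le T$.*

1. *If $T\ge(K/(\epsilon\nu p))^C$ and $t_0$ is uniform on $\{1,\dots,\lfloor T/2\rfloor\}$, then $f^*-f(X_{t_0})\le\epsilon$ with probability at least $1-p$.*
2. *If $\delta>0$ and $T\ge(K/(\delta\nu p))^C$, continue for $T$ more steps with one of the following options. Each conclusion holds with probability at least $1-p$.*
   - ***Option I:** $\eta_t=\eta$. Then $\bar X=\frac1T\sum_{t=T}^{2T-1}X_t$ satisfies $f^*-f(\bar X)\le C\sqrt{k/T}$.*
   - ***Option II:** $\eta_t^{-1}=\eta^{-1}+\delta(t-T)/12$. Then $\|X_{2T}-X^*\|_F^2\le C/(p\delta^2T)$.*

No mini-batches are used, and part 1 assumes nothing about the spectrum of $\Sigma$.

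**Corollary 1 (arbitrary data).** *Replace each sample, independently with probability $1/2$, by a uniformly random unit vector. Then the conclusions of Theorem 2 hold for every distribution on the unit ball, with $\nu=1/(n(n+2))$ and with $\delta/2$ in place of $\delta$.*

The proof is in the appendix.

**Remark 1.** A polynomial dependence on $1/\nu$ is necessary. Take the distribution of Theorem 1 with $n=\lceil K^C\log(10T)\rceil$, and use replacement probability $1/(10T)$. Then $\nu=\Omega(1/(Tn^2))$. Yet if $X_1X^*=0$, the first $T$ iterates are orthogonal to $X^*$ with probability at least $0.7$.

### 1.1 Related work

Our starting point is Garber's analysis of stochastic gradient descent over the spectrahedron [10]. He shows that an eigen-gap in the gradient at an optimum makes the projection discard all but the leading directions, in a neighborhood that does not shrink with the step-size. A martingale argument then keeps the iterates there. We use both ideas. His theorem requires a warm start and mini-batches, under which the rank constraint never binds. Related analyses for PCA also use mini-batches [4, 9], or add regularization [15]. We must instead allow the cap to bind at every step.

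Capped MSG was designed to avoid the known failures of the incremental algorithm of [2]. Kotłowski and Warmuth [13] note that it has linear regret on adversarial sequences. For i.i.d. data we know of no earlier counterexample or global convergence theorem.

General results on nonconvex projections do not decide the question. The theory in [8] gives Clarke stationarity of limit points, which the bad limit in Theorem 1 also has. The saddle-avoidance results of [7] are asymptotic and require regularity conditions, whereas bounded-rank sets are irregular at rank-deficient points [14]. With exact gradients, projected gradient accumulates only at Bouligand stationary points [16], and here such points are optimal if their rank is below $K$. Theorem 1 shows that this fails with stochastic gradients.

Our potential in Lemma 3 is modeled on the Moreau envelope argument of [6]. Lemma 4 is an "improve or localize" statement in the sense of [12]. Escape from saddles through the method's own noise goes back to [17]; see also [5].

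## 2 Analysis

Lemma 2 shows that multiplying any point of $\mathcal F_K$ by $1+h$ creates an eigen-gap of size $h/K$ in the convex projection problem. As in [10], the projection is then insensitive to the trailing directions, which are the only ones the cap affects. Lemmas 3 and 4 use this to show that a typical iterate is nearly stationary and moves slowly. Lemmas 5 and 6 show that such an iterate is unlikely to be suboptimal. Lemma 7 treats the neighborhood of $X^*$ and is used in both theorems.

We write $\lambda_j(Y)$ for the $j$th largest eigenvalue, $P_j(Y)$ for the projector onto $j$ leading eigenvectors, and $[A,B]=AB-BA$. Note that $\|\Sigma\|_F\le1$, that $0\le f\le1$ on $\mathcal F$, and that $\|[A,B]\|_F\le\|B\|_F$ when $0\preceq A\preceq I$.

**Observation 1.** *Let $X\in\mathcal F_K$, $Y=X+\eta xx^\top$ and $X'=\Pi_K[Y]$. Let $Q'$ and $R'$ project onto the eigenspaces of $X'$ for the eigenvalues $0$ and $1$. Then $Y-X'\succeq0$ has trace at most $\eta$, and*
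$$Y-X'=\theta(I-Q')+D_0+D_1,\qquad 0\le\theta\le\eta,\quad 0\preceq D_0\preceq\eta Q',\quad 0\preceq D_1\preceq\eta R'.\tag{2}$$
*In particular, $\|X'-X\|_F\le2\eta$. If $\lambda_j(X)-\lambda_{j+1}(X)>2\eta$, then $P_j(X')=P_j(Y)$.*

Indeed, $y_i\ge\lambda_i(X)$, so we may take $\theta\ge0$. The three terms in (2) are then positive semidefinite, and their traces sum to $\eta\|x\|^2$. For the last claim, $Y$ and $X'$ share an ordered eigenbasis and are both within $\eta$ of $X$ in spectral norm.

**Lemma 2.** *Let $h\in(0,1]$, $\beta=1+h$, $X\in\mathcal F_K$ and $Z=\Pi[\beta X]$. The threshold $\tau$ of this projection can be chosen in $[h/K,\,h-h/K]$. Moreover, with $Q$ the projector onto $\ker X$:*

*(a) $\|Z-X\|_F\le h\sqrt K$.*

*(b) $Z\preceq\frac KhX^2$ and $I-Z\preceq\frac Kh(I-X)^2$.*

*(c) $(\beta X-Z)\bullet(Z-W)\ge\frac hK\,Q\bullet W$ for all $W\in\mathcal F$.*

*Proof.* Write $\lambda_i=\lambda_i(X)$ and $\varphi(\tau)=\sum_{i\le K}\mathrm{clip}(\beta\lambda_i-\tau)$. Suppose $\ell$ terms of $\varphi(h/K)$ equal $1$. If $\ell\ge k$, then $\varphi(h/K)\ge k$. Otherwise the remaining $\lambda_i$ sum to at least $k-\ell\ge1$, and
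$$\varphi(h/K)\ge\ell+\beta(k-\ell)-h\ge k.$$
Apply the same argument to the numbers $1-\lambda_i$, $i\le K$, which sum to $K-k$. Since
$$1-\mathrm{clip}(\beta\lambda-\tau)=\mathrm{clip}\big(\beta(1-\lambda)-(h-\tau)\big),$$
we obtain $\varphi(h-h/K)\le k$. Continuity gives $\tau$.

The eigenvalues of $Z$ are $z_i=\mathrm{clip}(\beta\lambda_i-\tau)$. They satisfy $|z_i-\lambda_i|\le h$ and vanish for $i>K$, which gives (a). Part (b) follows from $\max\{0,y-\tau\}\le y^2/(4\tau)$ and the identity above.

For (c), let $N=\beta X-Z-\tau I$. In the eigenbasis of $X$, the left side of (c) equals $\sum_iN_{ii}(z_i-W_{ii})$. Every term is nonnegative, because $N_{ii}<0$ forces $z_i=0$ and $N_{ii}>0$ forces $z_i=1$. On $\ker X$ we have $N_{ii}=-\tau$. ∎

In Lemmas 3–6 the step-size is $\eta=\sqrt{k/T}\le1$, so $1/(\eta T)\le\eta$. The index $t_0$ is as in Theorem 2. For a given $h$, define
$$s=\frac h{2K},\qquad Z_s=\Pi[\beta X+s\Sigma],\qquad G(X)=\frac{Z_s-Z}{s}.$$
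Then $\mathrm{Tr}\,G=0$, $\|G\|_F\le1$, and $G$ is $(4/s)$-Lipschitz. It will be our measure of stationarity.

**Lemma 3.** $\ \frac1T\sum_{t\le T}\mathbb E\|G(X_t)\|_F^2\le CK\eta/h$.

*Proof.* Optimality of $Z_s$ gives $(\beta X+s\Sigma-Z_s)\bullet(Z_s-Z)\ge0$. Together with Lemma 2(c), this yields
$$s\,\Sigma\bullet(Z_s-Z)\ge\|Z_s-Z\|_F^2+2s\,Q\bullet Z_s.$$
Since $QZ=0$, every $X\in\mathcal F_K$ therefore satisfies
$$\Sigma\bullet G\ge\|G\|_F^2+2\,Q\bullet G,\qquad QGQ\succeq0.\tag{3}$$

Let $\Omega(Y)=\max_{W\in\mathcal F}\{Y\bullet W-\frac12\|W\|_F^2\}$, so that $\nabla\Omega=\Pi$. Define
$$F(X)=\frac{\Omega(\beta X+s\Sigma)-\Omega(\beta X)}{\beta s}=\frac1\beta\int_0^1f\big(\Pi[\beta X+us\Sigma]\big)\,du.$$
Then $0\le F\le1$ and $\nabla F=G$.

Consider the step from $X_t$ to $X'=X_{t+1}$, and let $G'=G(X')$. By (3) and $\mathrm{Tr}\,G'=0$, we have $(I-Q')\bullet G'\le0$ and $D_0\bullet G'\le\eta\,Q'\bullet G'$. Also $D_1\bullet G'\le0$, because $\Pi[\beta X']$ is the identity on the range of $R'$. Hence (2) and (3) give
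$$G'\bullet(X'-X_t)\ge\eta A_t\bullet G'-\eta\,Q'\bullet G'\ge\eta(A_t-\Sigma)\bullet G'+\eta\|G'\|_F^2.$$
Using the Lipschitz bound on $G$,
$$F(X_{t+1})-F(X_t)\ge\eta(A_t-\Sigma)\bullet G(X_t)+\eta\|G(X_{t+1})\|_F^2-C\eta^2/s.$$
The first term on the right has mean zero. Summing over $t$ proves the lemma. ∎

**Lemma 4.** *For every $m\le T/2$,*
$$\mathbb E\max_{0\le i\le m}\|X_{t_0+i}-X_{t_0}\|_F\le C\sqrt K\,\eta^{1/8}(1+\eta m).$$

*Proof.* Take $h=\eta^{1/4}$, $L=\lceil\eta^{-1/2}\rceil$ and $u=\eta L$. Put
$$Z_t=\Pi[\beta X_t],\qquad\Delta_t=Z_{t+L}-Z_t,\qquad N_t=\eta\sum_{i=t}^{t+L-1}(A_i-\Sigma).$$
Let $X'$ be any iterate between times $t$ and $t+L$, and let $l\in\{t,t+L\}$. Since $X'Q'=0$, Lemma 2(b) gives
$$Q'\bullet Z_l\le\frac Kh\|(X_l-X')Q'\|_F^2\le\frac{4Ku^2}h.$$
The same bound holds for $R'\bullet(I-Z_l)$. As $\mathrm{Tr}\Delta_t=0$, the inner product of (2) with $\Delta_t$ is at most $12\eta Ku^2/h$ in absolute value. Firm nonexpansiveness of $\Pi$ now gives
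$$\tfrac12\|\Delta_t\|_F^2\le(X_{t+L}-X_t)\bullet\Delta_t\le u\,\Sigma\bullet\Delta_t+\|N_t\|_F^2+\tfrac14\|\Delta_t\|_F^2+\frac{12Ku^3}h.$$
We have $\mathbb E\|N_t\|_F^2\le\eta u$, and $\sum_{t\le T-L}\Sigma\bullet\Delta_t\le L$ by telescoping. Thus
$$\frac1T\sum_{t\le T-L}\mathbb E\|\Delta_t\|_F^2\le Cu^2\Big(\frac1{\eta T}+\frac\eta u+\frac{Ku}h\Big)\le CK\eta^{1/4}u^2.$$
So each of the at most $m/L$ complete blocks after $t_0$ moves $Z_t$ by at most $C\sqrt K\eta^{1/8}u$ in expectation. Passing from $Z_t$ to $X_t$ adds $2h\sqrt K$, and an incomplete block adds $2u$. ∎

From now on $G$ is defined with $h=g:=\epsilon/(7K^2)$. Let $\Gamma_j(X)$ denote the off-diagonal part of $\Sigma$ relative to $P=P_j(X)$:
$$\Gamma_j(X)=P\Sigma(I-P)+(I-P)\Sigma P.$$
Since $[\beta X+s\Sigma,Z_s]=0$ and $[X,Z]=0$, we have $[\Sigma,Z]=-\beta[X,G]-s[\Sigma,G]$. Reading this in the eigenbasis of $X$ gives
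$$(z_j-z_{j+1})\,\|\Gamma_j(X)\|_F\le3\|G(X)\|_F.\tag{4}$$

**Lemma 5.** *Let $X\in\mathcal F_K$ satisfy $f^*-f(X)>\epsilon$ and $\|G(X)\|_F\le g^2/6$. Then there are an index $j\ge1$ with $z_j-z_{j+1}\ge g$, and unit vectors $a\in\mathrm{range}\,P_j(X)$ and $b\in\ker P_j(X)$, such that $b^\top\Sigma b-a^\top\Sigma a\ge g$.*

*Proof.* Set $z_0=1$. The differences $z_j-z_{j+1}$, $0\le j\le K$, sum to $1$. Let $j_1$ and $j_2$ be the first and last indices at which the difference is at least $g$. They split the eigenbasis into three blocks:

- a top block $i\le j_1$, where $z_i\ge1-Kg$;
- a middle block $j_1<i\le j_2$, where $g\le z_i\le1-g$;
- a bottom block $i>j_2$, where $z_i\le Kg$.

By (4), the part of $\Sigma$ outside the three diagonal blocks has norm at most $g$.

For unit vectors $a,b$ in the middle block, $W=Z+g(bb^\top-aa^\top)$ lies in $\mathcal F$. Since $\beta X-Z=\tau I$ on that block,
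$$(\beta X-Z)\bullet(W-Z_s)=(\beta X-Z)\bullet(Z-Z_s)\ge0.$$
Optimality of $Z_s$ then gives $(\Sigma-G)\bullet(W-Z_s)\le0$. As $s\le g$, this implies $b^\top\Sigma b-a^\top\Sigma a\le3\|G\|_F\le g$.

Suppose the conclusion fails at both $j_1$ and $j_2$. Let $\bar\mu$ be any Rayleigh quotient of $\Sigma$ on the middle block. If that block is empty, take the largest one on the bottom block. All Rayleigh quotients are then at least $\bar\mu-g$ on the top block and at most $\bar\mu+g$ on the bottom block. Therefore
$$\Sigma-\bar\mu I=B_{\rm top}-B_{\rm bot}+E,$$
where $0\preceq B_{\rm top},B_{\rm bot}\preceq2I$ are supported on their blocks and $E$ has spectral norm at most $2g$. It follows that
$$f^*-f(Z)\le B_{\rm top}\bullet(I-Z)+B_{\rm bot}\bullet Z+4kg\le6K^2g.$$
By Lemma 2(a), $f^*-f(X)\le7K^2g=\epsilon$, a contradiction. ∎

In the next lemma, $\tilde O(\cdot)$ hides a fixed polynomial in $K/(\epsilon\nu)$ and $\log(1/\eta)$.

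**Lemma 6.** *Under Assumption 1, if $\eta\le(\epsilon\nu/K)^C$, then $\Pr\big(f^*-f(X_{t_0})>\epsilon\big)=\tilde O(\eta^{1/32})$.*

*Proof.* Let $m=\lceil2\log(1/\eta)/(g\eta)\rceil\le T/2$ and $r=\eta^{1/16}\le g/16$. Shift time so that $t_0$ becomes $0$. By Lemma 3,
$$\mathbb E\|G(X_t)\|_F^2=\tilde O(\eta)\qquad(0\le t\le m).\tag{5}$$
It thus suffices to bound the probability of the event $\mathcal B$ that $X_0$ satisfies the hypotheses of Lemma 5. Let $\sigma$ be the first time $t\ge0$ with $\|X_t-X_0\|_F>r$. By Lemma 4, $\Pr(\sigma<m)=\tilde O(\eta^{1/16})$.

On $\mathcal B$, take $j,a,b$ from Lemma 5 and write $P=P_j$, $\Gamma=\Gamma_j$. The matrix $X_0$ has a gap of at least $g/2$ at index $j$. By the contour integral formula for $P$, the first two derivatives of $\Gamma$ are $\tilde O(1)$ in Frobenius norm within distance $g/8$ of $X_0$.

Let $\mathcal L_t$ be the derivative of $\Gamma$ at $X_t$. It vanishes on matrices that commute with $P(X_t)$, so $\mathcal L_t[\Sigma]=\mathcal L_t[\Gamma(X_t)]$. For $t<\sigma$, Observation 1 gives $\Gamma(X_{t+1})=\Gamma(X_t+\eta A_t)$. Hence
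$$\Gamma(X_{t+1})=\Gamma(X_t)+\eta\,\mathcal L_t\big[\Gamma(X_t)+A_t-\Sigma\big]+\tilde O(\eta^2).\tag{6}$$

We next find an unstable direction of $\mathcal L_0$. Let the subscripts $\parallel$ and $\perp$ denote compression to the range and kernel of $P(X_0)$. On off-diagonal blocks $U$, define the self-adjoint maps
$$\mathcal HU=\Sigma_\perp U-U\Sigma_\parallel,\qquad\mathcal SU=U(X_0)_\parallel-(X_0)_\perp U.$$
We have $\|\mathcal H\|\le1$, and the spectrum of $\mathcal S$ lies in $[g/2,1]$. If $B$ has off-diagonal block $U$, then the derivative of $P$ in direction $B$ has off-diagonal block $\mathcal S^{-1}U$. So $\mathcal L_0[B]$ has off-diagonal block $\mathcal H\mathcal S^{-1}U$.

Let $\kappa$ be the maximum of $(U\bullet\mathcal HU)/(U\bullet\mathcal SU)$. Testing $U=ba^\top$ shows that $g\le\kappa\le2/g$. A maximizer satisfies $\mathcal S^{-1}\mathcal HU=\kappa U$. Let $\Xi$ be the symmetric matrix with this off-diagonal block and zero diagonal blocks, scaled so that $\|\Xi\|_F=1$. Then $\mathrm{Tr}\,\Xi=0$, and $\Xi\bullet\mathcal L_0[B]=\kappa\,\Xi\bullet B$ for all symmetric $B$.

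For $\xi_t=\Xi\bullet\Gamma(X_t)$ and $t<\sigma$, equation (6) becomes
$$\xi_{t+1}=(1+\eta\kappa)\xi_t+\eta\kappa\,\Xi\bullet(A_t-\Sigma)+e_t,$$
$$e_t=\eta\,\Xi\bullet(\mathcal L_t-\mathcal L_0)\big[\Gamma(X_t)+A_t-\Sigma\big]+\tilde O(\eta^2).$$
Set $e_t=0$ for $t\ge\sigma$. With $w_t=(1+\eta\kappa)^{-t-1}$, define
$$N=\eta\kappa\sum_{t<m}w_t\,\Xi\bullet(A_t-\Sigma),\qquad e=\sum_{t<m}w_te_t.$$
Since $|\xi_m|\le1$ and $(1+\eta\kappa)^{-m}\le\eta$, on $\mathcal B\cap\{\sigma\ge m\}$ we have
$$|\xi_0+N+e|\le\eta.\tag{7}$$

For $t<\sigma$ we have $\|\mathcal L_t-\mathcal L_0\|=\tilde O(r)$. The gap of $\Pi[\beta X_t]$ at index $j$ is at least $g-4r$, so (4) gives $\|\Gamma(X_t)\|_F\le6\|G(X_t)\|_F/g$. The terms of $e$ containing $A_t-\Sigma$ are martingale differences. Using (5),
$$\mathbb E\big[|e|\mathbf 1_{\mathcal B}\big]=\tilde O\big(\eta mr\sqrt\eta+\eta r\sqrt m+\eta^2m\big)=\tilde O(\eta^{9/16}).$$
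So the event $\mathcal B\cap\{|e|>\eta^{17/32}\}$ has probability $\tilde O(\eta^{1/32})$.

Finally, condition on $t_0$ and the past. Then $N$ is a sum of independent centered terms, each bounded by $2\eta\kappa$. By Assumption 1 its variance is at least $\eta\kappa\nu/4$. The Berry–Esseen theorem shows that $N$ falls in a given interval of length $\ell$ with probability at most $C(\ell+\eta\kappa)/\sqrt{\eta\kappa\nu}$. Hence $|\xi_0+N|\le\eta+\eta^{17/32}$ has conditional probability $\tilde O(\eta^{1/32})$. Combining these bounds with (7) gives $\Pr(\mathcal B)=\tilde O(\eta^{1/32})$. ∎

The last lemma does not use Assumption 1. For $r=\|X-X^*\|_F\le1/4$, put $P=P_k(X)$ and
$$V(X)=\|X-P\|_F^2+\tfrac12\|P-X^*\|_F^2.$$
Since $P$ is the rank-$k$ projector nearest to $X$, we have $\|P-X^*\|_F\le2r$ and $r^2/3\le V(X)\le3r^2$. For $X\in\mathcal F$ we also have
$$f^*-f(X)\ge\delta(k-X\bullet X^*)\ge\delta r^2/2\ge\delta V(X)/6,\tag{8}$$
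where the first two inequalities hold for every $r$.

**Lemma 7.** *Let $\delta>0$, $0<\rho\le c\delta$ and $r_t=\|X_t-X^*\|_F$. Suppose the step-sizes are nonincreasing and $\eta_1\le c\delta\rho^2$.*

*(a) If $r_t\le\rho$, then*
$$V(X_{t+1})\le V(X_t)-\eta_t\big(f^*-f(X_t)\big)+\eta_t\zeta_t+C\eta_t^2,$$
*where $\zeta_t$ has conditional mean zero and $|\zeta_t|\le C\rho\le1$.*

*(b) If $r_1\le\rho/6$, then for $T\le\infty$ the probability that $r_t>\rho$ for some $t\le T$ is at most $\sum_{t\le T}\exp(-c\delta\rho^4/\eta_t)$.*

*(c) If $\eta_t=a/\sqrt t$, then $r_t\to0$ almost surely on the event $\{\sup_tr_t\le\rho\}$.*

*Proof.* (a) Let $X=X_t$, $r=r_t$ and $Y=X+\eta_tA_t$. The next iterate is the projection of $Y$ onto the convex set of matrices in $\mathcal F$ supported on the $K$ leading eigenvectors of $Y$. This set contains $P_k(Y)=P_k(X_{t+1})$, so $V(X_{t+1})\le V(Y)$.

The function $V$ has universally bounded second derivatives, and $\nabla V(X^*)=0$. Taking $\zeta_t=\nabla V(X)\bullet(A_t-\Sigma)$, it remains to bound
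$$\nabla V(X)\bullet\Sigma=2f(X)-2f(P)-X^*\bullet DP_k(X)[\Sigma].$$
In the eigenbasis of $X$,
$$X^*\bullet DP_k(X)[\Sigma]=2\sum_{i\le k<j}\frac{X^*_{ij}\Sigma_{ij}}{\lambda_i(X)-\lambda_j(X)}=[X^*,P]\bullet[\Sigma,P]+O(r^3).$$
Here we used that the denominators are $1+O(r)$ and that both commutators have norm at most $2r$.

Now pass to the eigenbasis of $\Sigma$, and let $H=P-X^*$. The identity $P^2=P$ shows that the top diagonal block of $H$ equals that of $-H^2$, and the bottom one equals that of $H^2$. Both are $O(r^2)$, and so
$$f^*-f(P)=\sum_{i\le k<j}(\mu_i-\mu_j)H_{ij}^2+O(r^4)=\tfrac12[X^*,P]\bullet[\Sigma,P]+O(r^4).$$
Thus $\nabla V(X)\bullet\Sigma=-2(f^*-f(X))+O(r^3)$. Since $r\le c\delta$, (8) absorbs the remainder.

(b) Each step changes $V$ by at most $\rho^2/12$. To leave the ball, $V$ must start at some time $t'$ from a value at most $\rho^2/6$, and stay in $(\rho^2/12,\rho^2/3]$ until it exceeds $\rho^2/3$. In this interval, (a) and (8) give
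$$V(X_{t+1})-V(X_t)\le\eta_t\big(\zeta_t-\delta\rho^2/100\big).$$
Let $\lambda=\delta\rho^2/(100\eta_{t'})$. By Hoeffding's lemma, $\exp(\lambda V(X_t))$ is a supermartingale from time $t'$ until $V$ leaves the interval. The crossing therefore has probability at most $\exp(-\lambda\rho^2/6)$. Sum over $t'$.

(c) Fix $\rho'\in(0,\rho)$. For large $t$, the drift of $V$ on $\{\rho'/6<r_t\le\rho\}$ is at most a fixed negative multiple of $\eta_t$. Since $V\ge0$ and $\sum\eta_t=\infty$, on the given event $r_t\le\rho'/6$ occurs at arbitrarily late times. By (b), the probability of exceeding $\rho'$ after such a time tends to zero as that time grows. ∎

**Proof of Theorem 2.** Part 1 follows from Lemma 6.

For part 2, take $\rho=c\delta p$, and apply part 1 with accuracy $\delta\rho^2/72$ and failure probability $p/4$. By (8), some iterate before time $T$ has $r_t\le\rho/6$. Apply Lemma 7(b) from the first such time. With probability at least $1-p/2$, we then have $r_t\le\rho$ for all $T\le t\le2T$.

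For Option I, summing Lemma 7(a) gives, on this event,
$$f^*-f(\bar X)\le\frac1{\eta T}+C\eta+\frac1T\sum_{t=T}^{2T-1}\zeta_t\mathbf 1\{r_t\le\rho\}.$$
By Chebyshev's inequality, the last term exceeds $T^{-1/2}$ with probability at most $C\rho^2\le p/2$.

For Option II, let $v_t=\mathbb E[V(X_t)\mathbf 1\{r_T,\dots,r_t\le\rho\}]$. Lemma 7(a) and (8) give $v_{t+1}\le(1-\delta\eta_t/6)v_t+C\eta_t^2$. Since $(1-2y)(1+y)^2\le1$ for $y\ge0$,
$$v_{t+1}/\eta_{t+1}^2\le v_t/\eta_t^2+C.$$
Thus $v_{2T}\le CT\eta_{2T}^2\le C/(\delta^2T)$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** The idea is to keep the spare dimensions filled with large samples from directions of small variance. Split $\mathbb R^n$ into orthogonal subspaces $\mathcal V,\mathcal A,\mathcal J$ of dimensions $k,k,n-2k$, and set
$$q=\frac1{10K^2},\qquad\omega=\frac1{2K^3},\qquad\alpha=\frac\omega{20}.$$
Let $v,u,z$ be independent uniform unit vectors in $\mathcal V,\mathcal A,\mathcal J$. With probability $q$ the sample is a *signal*, $x=\sqrt{k/(4K)}\,v$. Otherwise it is *clutter*, $x=\alpha u+\sqrt{1-\alpha^2}\,z$.

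The eigenvalues of $\Sigma$ are $1/(40K^3)$ on $\mathcal V$, $(1-q)\alpha^2/k$ on $\mathcal A$, and at most $\alpha^2/(4k)$ on $\mathcal J$. This gives the stated bounds on $f^*$, $\delta$ and $f(X)$. Also, $k$ independent samples are all clutter with probability at least $0.9$.

Call a clutter sample *good* if $\|P_{K-1}(X_t)x_t\|\le\omega$. For a good sample and $i<K$, the nonzero eigenvalues of $P_i(X_t)+x_tx_t^\top$ are at least $1-\omega$. So the eigenvalues of $Y=X_t+\eta_tA_t$ satisfy
$$y_{i+1}\ge\min\{\lambda_i(X_t),\eta_t\}-\omega\eta_t.\tag{9}$$
For $0\le r\le K-k$, let $\mathcal I(r)$ be the property
$$\lambda_{k+i}(X_t)\ge\eta_t\Big(1-\frac i{k+r}-i\omega\Big)\qquad(0\le i\le r).$$
The right side is positive, and $\mathcal I(r+1)$ implies $\mathcal I(r)$. The case $i=0$ always holds, because $\lambda_k\ge1/K$ on $\mathcal F_K$.

Suppose $\mathcal I(r)$ holds with $r<K-k$, and the sample is good. By (9),
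$$y_{k+r+1}\ge\eta_t\Big(\frac k{k+r}-K\omega\Big)>\frac{\eta_t}{k+r+1}.$$
The projection lowers each $y_i$ by at least $\min\{y_i,\theta\}$, and lowers the trace by $\eta_t$. Hence $\theta\le\eta_t/(k+r+1)$, and
$$\lambda_{k+i+1}(X_{t+1})\ge\min\{\lambda_{k+i}(X_t),\eta_t\}-\eta_t\Big(\omega+\frac1{k+r+1}\Big)\qquad(0\le i\le r).$$
The step-sizes are nonincreasing. So good samples preserve $\mathcal I(r)$, establish $\mathcal I(r+1)$ after $r+1$ steps, and preserve it afterwards. In particular, $\mathcal I(K-k)$ holds after $K^2$ good samples.

Clutter preserves $X_tX^*=0$, because $\theta\ge0$. Once $\mathcal I(K-k)$ holds, we have $\lambda_K(X_t)>\eta_tk/(4K)$. A signal then only adds a $(K+1)$st eigenvalue, which the cap discards, and $X_{t+1}=X_t$. The first $K^2$ samples are clutter with probability at least $0.9$. On that event, $X_tX^*=0$ for as long as every clutter sample is good.

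For part 1, note that $\|P_{K-1}(X_t)x_t\|\le\alpha+\|P_{K-1}(X_t)z\|$. Given the past, the last term is a $1$-Lipschitz function of $z$ with mean at most $\sqrt{K/(n-2k)}\le\omega/4$. By concentration on the sphere, it exceeds $\omega/2$ with probability at most $\exp(-c\omega^2n)$. A union bound proves the claim.

For part 2, let $X_1$ be the projector onto $\mathcal A$. Consider an auxiliary run in which every signal is replaced by $0$. Its distribution has principal subspace $\mathcal A$ and gap $\delta'\ge\alpha^2/(2k)$. Apply Lemma 7 to it with $\rho=\min\{c\delta',\omega/4\}$. For $a\le K^{-C}$, with probability at least $0.9$ this run stays within $\rho$ of $X_1$ forever and converges to $X_1$.

Since $K-1=k$, every clutter sample is then good:
$$\|P_k(X_t)x_t\|\le\alpha+2\rho\le\omega.$$
If the first $K^2$ samples are also clutter, induction shows that the true and auxiliary runs coincide. ∎

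## 3 Discussion

Spare dimensions do not by themselves make capped MSG converge, because vanishing eigenvalues can occupy them indefinitely. Nondegenerate noise does, for every cap and every starting point.

Our burn-in is far from sharp. The exponent in Theorem 2 is large, and $\nu=O(n^{-2})$ for every distribution on the unit ball. Oja's method has much better guarantees [1, 11], so our results concern the behavior of capped MSG and do not improve the complexity of streaming PCA. We do not know whether a random initialization can replace Assumption 1. We also do not know whether convergence to a suboptimal rank-$k$ limit can occur when $K\ge k+2$.

## A Proof of Corollary 1

For a uniform unit vector $z$ and a symmetric $B$ with $\mathrm{Tr}B=0$,
$$\mathrm{Var}(z^\top Bz)=\frac{2\|B\|_F^2}{n(n+2)}.$$
By the law of total variance, replacing each sample with probability $\pi$ gives Assumption 1 with $\nu=2\pi/(n(n+2))$. The second moment matrix becomes $(1-\pi)\Sigma+\pi I/n$. This leaves $X^*$ unchanged, and multiplies both the gap and the suboptimality of every $X\in\mathcal F$ by $1-\pi$. Take $\pi=1/2$ and apply Theorem 2. ∎
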